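# THE MAZUR–ORLICZ THEOREM WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a lower semicontinuous sublinear function $S$ that may take the value $+\infty$, Dinh, Goberna, López, and Mo characterized the validity of the Mazur–Orlicz theorem on a given closed convex set by closedness conditions, which hold automatically when $S$ is continuous. This paper determines, in every real Banach space, the functions $S$ for which the theorem holds on all closed convex sets meeting $\operatorname{dom}S$. We do so for the underlying minimax equality, for the equality with attainment, and for the stable form of the theorem. The main result concerns the equality and reduces it to a flatness condition and a compactness condition along the closed subspaces $L$ for which $L+\operatorname{dom}S$ is not the whole space. In particular, a lower semicontinuous extended seminorm on a Banach space has this property exactly when it is continuous, is the indicator of a closed subspace, or has a weakly compact unit ball. An example in the James space shows that, without symmetry, the equality can hold on all such sets for a coercive function having neither a point of continuity nor a weakly compact unit sublevel set.

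**Key words.** Mazur–Orlicz theorem, extended sublinear function, duality gap, weak compactness, basic sequence

**AMS subject classifications.** 46A22, 46B10, 46N10, 49N15

## 1. Introduction

In 1953 Mazur and Orlicz [12] proved a refinement of the Hahn–Banach theorem which can be stated as follows: a real-valued sublinear function has a linear minorant with the same infimum on a prescribed convex set. Many sublinear functions used in optimization, such as the total variation, are not real-valued, and for them the theorem can fail. Dinh, Goberna, López, and Mo [4, Theorem 5.2] derived from the Farkas lemma a closedness condition that is necessary and sufficient for its validity, and another one for its stability under linear perturbations. Both conditions involve the function and the set together, and both are automatic when the function is continuous. How far can continuity be relaxed if the conclusion is to hold for every set?

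This paper answers the question in Banach spaces. Let $S:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc) and sublinear, with $S(0)=0$, so that $\partial S(0)$ is the set of its continuous linear minorants. We consider three properties, each required of *every* closed convex set $C$ that meets $\operatorname{dom}S$.

**(E)** *Equality:*
$$\inf_C S=\sup_{y^*\in\partial S(0)}\ \inf_C y^*. \tag{1.1}$$

**(A)** *Attainment:* some $y^*\in\partial S(0)$ satisfies $\inf_Cy^*=\inf_CS$.

**(St)** *Stability:* for all $x^*\in X^*$ and $\eta\ge0$, some $y^*\in X^*$ with $y^*\le\eta S$ satisfies $\inf_C(y^*-x^*)=\inf_C(\eta S-x^*)$.

As in [4], $0\cdot\infty=\infty$. Properties (A) and (St) say that statements $(b_{14})$ and $(b_{13})$ of [4], respectively, need no qualification. Clearly (St) $\Rightarrow$ (A) $\Rightarrow$ (E).

We characterize all three. For (St), continuity cannot be relaxed, apart from one trivial function, once $\dim X\ge2$. For (A), the function must vanish on the part of its domain lying outside the interior, and one further condition completes the description. These two results have short proofs.

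The main work concerns (E), which has two unrelated classical sources: continuity of $S$ and weak compactness of its sublevel sets. Theorem 3.1 characterizes (E) with no further assumption on the Banach space or the function. For extended seminorms other than indicators, it implies that the two classical sources are the only ones (Corollary 4.2). For general sublinear functions they are not, even among coercive ones (Example 6.1).

Zero duality gap for a fixed problem has been studied extensively (see, e.g., [2]), and [3] gives an approximate Hahn–Banach theorem for extended-valued functions. Closer to our question are results in which one datum is fixed and the other is arbitrary. The closest one known to us is due to Ernst and Volle [7], who characterized, in Euclidean spaces, the objective functions of convex programs whose duality gap vanishes for all constraints. Ernst and Théra [5] showed that the interior-point qualification is, in a certain sense, necessary for the exact conjugate formula in Banach spaces. Convex sets strictly separated from all disjoint closed convex sets were studied by Gale and Klee [8] in finite dimensions, and by Ernst, Théra, and Zălinescu [6] in reflexive spaces. Simons [14] related minimax equalities for bounded sets to weak compactness through James's theorem. To our knowledge, (E) has not previously been characterized in infinite dimensions, even in Hilbert space.

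The use of noncompact sequences to obstruct separation goes back to Klee [10]. The difficulty here is that $\operatorname{dom}S$ may be dense, so that no hyperplane is available across which to push such a sequence. We replace the hyperplane by the span of a suitably chosen basic sequence.

Section 2 collects the tools. Section 3 characterizes (E), and section 4 derives explicit forms of the characterization. Section 5 treats (A) and (St). Section 6 gives two examples delimiting these results.

## 2. Preliminaries

Except in Example 6.2, $X$ is a real Banach space with closed unit ball $B$, and $S:X\to\mathbb R\cup\{+\infty\}$ is lsc and sublinear with $S(0)=0$. We write $D:=\operatorname{dom}S$, which is a convex cone, and $[S\le r]:=\{x:S(x)\le r\}$. The indicator function of a set $A$ is $i_A$. The set $\partial S(0)$ is nonempty, and $S$ is its support function.

The inequality $\ge$ always holds in (1.1). When it is strict for a closed convex set $C$ meeting $D$, we say that $S$ has a *gap* on $C$.

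We use four known facts.

**(F1)** The algebraic interior of $D$ equals $\operatorname{int}D$, and $S$ is continuous there [15, section 2.2]. Hence a point $x\in D$ lies in $\operatorname{int}D$ if and only if $\mathbb Rx+D=X$.

**(F2)** If $C$ is closed and convex and $0\in\operatorname{int}(D-C)$, then (1.1) holds and its supremum is attained. This is Fenchel duality for $S$ and $i_C$ [15, Theorem 2.8.7].

**(F3)** If $U,V$ are nonempty closed convex sets and $V$ is bounded, then $U-V$ and its closure have the same interior [13, Lemma 1]. By separation, if $0\notin\operatorname{int}(U-V)$, then for each $\varepsilon>0$ some $\psi\in X^*$ with $\|\psi\|=1$ satisfies $\psi\le\varepsilon$ on $U-V$.

**(F4)** A sequence of unit vectors has either a basic subsequence or a subsequence converging weakly to a nonzero vector. This follows from the Kadets–Pełczyński theorem [1, Theorem 1.5.6] and the Eberlein–Šmulian theorem. The coefficient functionals of a normalized basic sequence are uniformly bounded.

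**DEFINITION 2.1.** *A closed linear subspace $L\subset X$ is* singular *if $L+D\ne X$.*

A singular subspace does not meet $\operatorname{int}D$.

**DEFINITION 2.2.** *A sequence $(u_n)$* escapes in the direction *$d\ne0$ if $\|u_n\|\to\infty$ and $u_n/\|u_n\|$ converges weakly to $d$. It is* dispersed *if no subsequence converges weakly and no subsequence escapes in a direction.*

Both properties are preserved by passing to a subsequence and by adding a norm-convergent sequence. If $(u_n)$ is dispersed, then $\liminf\|u_n\|>0$, and no subsequence of $u_n/\|u_n\|$ has a nonzero weak limit. By (F4), a dispersed sequence therefore has a basic subsequence. There are no dispersed sequences in finite dimensions. Asymptotic conditions of this kind occur in the theory of well-positioned sets (see [11]).

The next lemma is the usual perturbational description of a duality gap.

**LEMMA 2.3.** *Let $C$ be a closed convex set meeting $D$. Then $S$ has a gap on $C$ if and only if there is a sequence $(u_n)$ with*
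$$\operatorname{dist}(u_n,C)\to0\quad\text{and}\quad\sup_nS(u_n)<\inf_CS. \tag{2.1}$$

*Proof.* If (2.1) holds, every $y^*\in\partial S(0)$ satisfies $\inf_Cy^*\le\liminf y^*(u_n)\le\sup_nS(u_n)$, so there is a gap.

Suppose that no such sequence exists, and let $r<\inf_CS$ be real. For some $\varepsilon>0$ we have $S\ge r$ on $C_\varepsilon:=\{x:\operatorname{dist}(x,C)\le\varepsilon\}$. Since $0\in\operatorname{int}(D-C_\varepsilon)$, (F2) gives $y^*\in\partial S(0)$ with $y^*\ge r$ on $C$. Thus there is no gap. $\square$

**LEMMA 2.4.** *Let $L$ be a closed subspace. If there are $\psi_j\in X^*$ with $\|\psi_j\|=1$, $\sup_{[S\le1]}\psi_j\to0$, and $\|\psi_j|_L\|\to0$, then $L$ is singular.*

*Proof.* Choose positive numbers $\varepsilon_j\to0$ bounding both quantities for large $j$. For $l\in L$ and $u\in D$,
$$\psi_j(l+u)\le\big(\|l\|+\max\{S(u),1\}\big)\varepsilon_j .$$
If $L+D=X$, the functionals $\psi_j/\varepsilon_j$ are pointwise bounded above on $X$, hence pointwise bounded. Their norms tend to infinity, contrary to the uniform boundedness principle. $\square$

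## 3. From convex sets to subspaces

The following theorem is the main result of the paper.

**THEOREM 3.1** (Mazur–Orlicz equality). *Let $S$ be an lsc extended sublinear function on a Banach space $X$. The following statements are equivalent.*

$(a_1)$ *Every singular subspace $L$ satisfies these two conditions.*

- *Flatness: if $d\in L\setminus\{0\}$ and $S(d)=0$, then $\partial S(0)\cap L^\perp\ne\emptyset$ and*
$$\inf_{t\ge0}S(x+td)=0\quad\text{for all }x\in L\cap D.$$
- *Compactness: there are no $x\in L\cap D$ and dispersed sequence $(u_n)$ with*
$$\operatorname{dist}(u_n,L)\to0\quad\text{and}\quad\sup_nS(u_n)<S(x).$$

$(b_1)$ *$S$ has property* (E).

The proof uses two lemmas. The first builds a convex set from a singular subspace, and the second builds a singular subspace.

**LEMMA 3.2.** *Let $L$ be singular, $x\in L$, and $\operatorname{dist}(u_n,L)\to0$. Assume that $(u_n)$ either escapes in a direction $d$ or is dispersed, in which case put $d:=0$. Then there is a closed convex set $C$ such that*
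$$x\in C,\qquad C\cap D\subset x+\mathbb R_+d,$$
*and $\operatorname{dist}(u_n,C)\to0$ along a subsequence.*

*Proof.* Take $v\notin L+D$. Then $v\notin L$, and $L+tv$ misses $D$ for all $t>0$. Choose $l_n\in L$ with $\|l_n-u_n\|\to0$, and put
$$z_n:=l_n-x+v/n.$$
This sequence has the same property as $(u_n)$. In the dispersed case, restrict $n$ to an infinite set for which $(z_n)$ is basic. Define
$$C:=x+\operatorname{cl}\operatorname{co}\big(\{0\}\cup\{z_n\}_n\big)\subset L+\mathbb R_+v .$$
Then $x\in C$ and $\operatorname{dist}(u_n,C)\le\|u_n-x-z_n\|\to0$.

Let $x+z\in C\cap D$, so that $z\in L$. Write $z=\lim_k\sum_na_{kn}z_n$, with finite sums, $a_{kn}\ge0$, and $\sum_na_{kn}\le1$. Applying a functional that vanishes on $L$ and equals $1$ at $v$ gives $\sum_na_{kn}/n\to0$. So $a_{kn}\to0$ for each $n$, and
$$z\in\operatorname{cl}\operatorname{co}\big(\{0\}\cup\{z_n:n\ge N\}\big)\quad\text{for every }N. \tag{3.1}$$

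If $(z_n)$ is basic, (3.1) forces $z=0$. Suppose that $(z_n)$ escapes in the direction $d$. Any $\varphi\in X^*$ with $\varphi(d)<0$ is negative at $z_n$ for large $n$, so $\varphi(z)\le0$ by (3.1). As $d\neq0$, the same follows by approximation whenever $\varphi(d)\le0$. Hence $z\in\mathbb R_+d$. $\square$

**LEMMA 3.3.** *Let $x\in X$, let $(c_n)$ be a dispersed sequence of nonzero vectors, and put $w_n:=c_n/\|c_n\|$. Assume that for every weak\*-cluster point $\omega\in X^{**}$ of $(w_n)$, every $m$, and every $\varepsilon>0$, there is $\psi\in X^*$ with*
$$\|\psi\|=1,\qquad\psi\le\varepsilon\ \text{ on }[S\le1],\qquad|\psi|\le\varepsilon\ \text{ on }\{x,\omega,w_1,\dots,w_m\}. \tag{3.2}$$
*Then some singular subspace contains $x$ and a subsequence of $(c_n)$.*

*Proof.* The assumption passes to subsequences, so we may suppose that $(w_n)$ is basic. Fix a weak\*-cluster point $\omega$. Choose $\varphi\in X^*$ with $\omega(\varphi)=1$ if $\omega\ne0$, and put $\varphi:=0$ otherwise.

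We select functionals and indices alternately, starting from $n_0:=0$. Given $n_{j-1}$, take $\psi_j$ satisfying (3.2) with $m=n_{j-1}$ and $\varepsilon=4^{-j}$, and put
$$\chi_j:=\psi_j-\omega(\psi_j)\varphi .$$
Since $\omega(\chi_i)=0$ for $i\le j$, there is $n_j>n_{j-1}$ with $|\chi_i(w_{n_j})|\le2^{-j}$ for all $i\le j$. Splitting the following sum at $k=j$, we obtain
$$\sum_{k\ge1}|\chi_j(w_{n_k})|\le j4^{-j}(1+\|\varphi\|)+2^{1-j}\longrightarrow0 .$$

Let $L_0$ be the closed span of $(w_{n_k})$. By the uniform bound on the coefficient functionals, $\|\chi_j|_{L_0}\|\to0$. Moreover, $\|\psi_j-\chi_j\|\to0$ and $\psi_j(x)\to0$. Hence $\|\psi_j|_L\|\to0$ for the closed subspace $L:=L_0+\mathbb Rx$, which is singular by Lemma 2.4. $\square$

*Proof of Theorem 3.1.* $[(b_1)\Rightarrow(a_1)]$ Let $L$ be singular. If $x$ and $(u_n)$ violated the compactness condition, Lemma 3.2 would give $C$ with $C\cap D=\{x\}$, and Lemma 2.3 would give a gap on $C$.

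For flatness, let $d\in L$ with $S(d)=0$ and, without loss of generality, $\|d\|=1$. For $u,x\in L\cap D$, the sequence $u_n:=u+nd$ lies in $L$, escapes in the direction $d$, and satisfies $S(u_n)\le S(u)$. There is no gap on the set $C$ provided by Lemma 3.2, so Lemma 2.3 yields
$$\inf_{t\ge0}S(x+td)\le\inf_CS\le S(u).$$
Taking $x=0$ shows that $S\ge0$ on $L$. Taking $u=0$ then shows that $\inf_{t\ge0}S(x+td)=0$. Finally, (E) applied to $C=L$ provides an element of $\partial S(0)$ bounded below on $L$, and this element belongs to $L^\perp$.

$[(a_1)\Rightarrow(b_1)]$ Suppose that $S$ has a gap on $C$. Fix $x_0\in C\cap D$. By Lemma 2.3 there are $u_n\in D$ and $c_n\in C$ with
$$\|u_n-c_n\|\to0,\qquad S(u_n)\le r<\rho:=\inf_CS\le S(x_0).$$
No subsequence of $(u_n)$ converges weakly, since its limit would lie in $C\cap[S\le r]$. After passing to a subsequence, $(u_n)$ is either dispersed or escapes in a direction $d$, and $\mu:=\inf_n\|c_n\|>0$.

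In the escaping case, weak lower semicontinuity gives $S(d)\le0$. For $t\ge0$, the point $x_0+td$ is the weak limit of $(1-t/\|c_n\|)x_0+tc_n/\|c_n\|$, so it belongs to $C$. Since $\rho\le S(x_0+td)\le S(x_0)+tS(d)$, we get
$$S(d)=0\quad\text{and}\quad\rho\le\inf_{t\ge0}S(x_0+td). \tag{3.3}$$

We next construct functionals that almost separate $C$ from $D$. Put
$$U:=[S\le1+2|S(x_0)|],\qquad C_j:=C\cap jB\quad(j\ge\|x_0\|+\mu).$$
The set $U$ contains $[S\le1]$, $2x_0$, and all $u_n$. By (F2), $0\notin\operatorname{int}(U-C_j)$. So (F3) gives norm-one functionals $\psi_j$ with $\psi_j\le1/j$ on $U-C_j$. Using $0,2x_0\in U$ and $x_0\in C_j$, we find
$$|\psi_j(x_0)|\le1/j,\qquad\psi_j\le2/j\ \text{ on }U,\qquad\psi_j\ge-1/j\ \text{ on }C_j. \tag{3.4}$$

*Case 1: $(\psi_j)$ has a weak\*-cluster point $\psi\ne0$.* Then $\psi\le0$ on $D$ and $\psi\ge0$ on $C$. Thus $L:=\ker\psi$ is singular and contains $x_0$. Since $\psi(u_n)\le0\le\psi(c_n)$, we also have $\operatorname{dist}(u_n,L)\to0$.

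The compactness condition excludes the dispersed case. So $(u_n)$ escapes in a direction $d$, which lies in $L$. Flatness and (3.3) give $\rho\le0$ and some $y^*\in\partial S(0)\cap L^\perp$. But then $r\ge S(u_n)\ge y^*(u_n)\to0$, contradicting $r<\rho\le0$.

*Case 2: $\psi_j\to0$ in the weak\*-topology.* By Alaoglu's theorem this is the only remaining case. Lemma 2.4 shows that every finite-dimensional subspace is singular.

If $(u_n)$ escapes in a direction $d$, apply flatness to $\operatorname{span}\{x,d\}$ for each $x\in D$. It gives $\inf_{t\ge0}S(x+td)=0$ on $D$. Hence $S\ge0$ and, by (3.3), $\rho\le0$. This contradicts $S(u_n)<\rho$.

So $(u_n)$ and $(c_n)$ are dispersed. Put $w_n:=c_n/\|c_n\|$. The point $(1-\mu/\|c_n\|)x_0+\mu w_n$ belongs to $C_j$, so (3.4) gives
$$-\frac2{\mu j}\le\psi_j(w_n)\le\frac1\mu\Big(\frac2j+\|c_n-u_n\|\Big).$$
Consequently $|\omega(\psi_j)|\le2/(\mu j)$ for every weak\*-cluster point $\omega$ of $(w_n)$. Since $(\psi_j)$ is weak\*-null, (3.2) holds with $x=x_0$ and $\psi=\psi_j$ for large $j$. Lemma 3.3 produces a singular subspace containing $x_0$ and a subsequence of $(c_n)$. The corresponding subsequence of $(u_n)$ violates the compactness condition. $\square$

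## 4. From the Mazur–Orlicz equality to weak compactness

For a large class of functions, the subspaces can be eliminated from Theorem 3.1. Let
$$\widehat S(\xi):=\sup\{\xi(y^*):y^*\in\partial S(0)\},\qquad\xi\in X^{**},$$
be the canonical extension of $S$ to the bidual.

**THEOREM 4.1.** *Let $S$ be an lsc extended sublinear function on a Banach space $X$, and assume that $\operatorname{dom}\widehat S$ has empty norm interior in $X^{**}$. (For reflexive $X$, this means that $S$ is continuous at no point of its domain.) The following statements are equivalent.*

$(a_2)$ *Either $S$ is the indicator of a closed convex cone, or both of the following hold:*

(i) *$\inf_{t\ge0}S(x+td)=0$ whenever $x\in D$, $d\ne0$, and $S(d)=0$;*

(ii) *every sequence in $[S\le1]$ has a subsequence that converges weakly or escapes in a direction.*

$(b_2)$ *$S$ has property* (E).

*Proof.* $[(a_2)\Rightarrow(b_2)]$ For an indicator, $y^*=0$ gives (1.1). Otherwise, (ii) and homogeneity imply the compactness condition. If $S$ vanishes at some $d\neq0$, then (i) gives $S\ge0$, so $0\in\partial S(0)$ and flatness holds. Theorem 3.1 applies.

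$[(b_2)\Rightarrow(a_2)]$ We first show that, for any $\xi_1,\dots,\xi_m\in\operatorname{dom}\widehat S$, there are norm-one functionals $\psi_j$ with
$$\psi_j\le1/j\ \text{ on }[S\le1],\qquad\xi_i(\psi_j)\to0\quad(1\le i\le m). \tag{4.1}$$
Put $\xi:=\sum_i\xi_i$. For each $j$ there is $y_j^*\in\partial S(0)$ with
$$\|y_j^*\|>j\big(\widehat S(\xi)+1-\xi(y_j^*)\big)\ge j,$$
because otherwise $\widehat S\le\widehat S(\xi)+1$ on the ball of radius $1/j$ about $\xi$. Set $\psi_j:=y_j^*/\|y_j^*\|$. Then $\xi(\psi_j)\to0$, while $\limsup_j\xi_i(\psi_j)\le0$ for each $i$. This proves (4.1).

By (4.1) and Lemma 2.4, $\operatorname{span}\{x,d\}$ is singular for all $x,d\in D$. Flatness then gives (i).

Suppose that $S$ is not an indicator, so that $S(z)\ne0$ for some $z\in D$, and that $[S\le1]$ contains a dispersed sequence $(u_n)$. If $S(z)>0$, let $x:=2z/S(z)$. If $S(z)<0$, let $x:=0$ and replace $u_n$ by $u_n+2z/|S(z)|$. In both cases $(u_n)$ is dispersed and $\sup_nS(u_n)<S(x)$.

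We may assume that $\inf_n\|u_n\|>0$. Then $S$ is bounded above on the vectors $u_n/\|u_n\|$, so their weak\*-cluster points lie in $\operatorname{dom}\widehat S$. By (4.1) and Lemma 3.3, a singular subspace contains $x$ and a subsequence of $(u_n)$. This contradicts Theorem 3.1, and (ii) follows. $\square$

An *extended seminorm* is an extended sublinear function with $S(-x)=S(x)$ for all $x$.

**COROLLARY 4.2.** *An lsc extended seminorm $S$ on a Banach space has property* (E) *if and only if it is finite and continuous, or it is the indicator of a closed subspace, or $[S\le1]$ is weakly compact.*

*Proof.* The three conditions are sufficient by (F2), by the choice $y^*=0$, and by Lemma 2.3, respectively.

Conversely, assume (E) and exclude the first two possibilities. By (F1), $D\ne X$. So $\operatorname{dom}\widehat S$ is a proper linear subspace of $X^{**}$, and (i) and (ii) of Theorem 4.1 hold. If $S(d)=0$, then $S(x+td)=S(x)$ for all $x$ and $t$. Since $S$ is not an indicator, (i) forces $d=0$.

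A sequence in $[S\le1]$ escaping in a direction $d$ would give $S(d)=0$, so there is no such sequence. By (ii) and the Eberlein–Šmulian theorem, $[S\le1]$ is weakly compact. $\square$

*Example 4.3.* Let $\Omega=(0,1)^N$ with $N\ge2$, and let $1\le p<\infty$. On $L^p(\Omega)$ consider the lsc extended norm
$$S(u):=\|u\|_{L^1}+|Du|(\Omega),$$
which equals $+\infty$ outside $BV(\Omega)$. For $p\le N/(N-1)$, its unit ball is weakly compact, by the embedding of $BV(\Omega)$ into the reflexive space $L^{N/(N-1)}(\Omega)$. For larger $p$ the unit ball is unbounded, as normalized characteristic functions of small balls show. Thus $S$ has no gap on any closed convex set meeting its domain exactly when $p\le N/(N-1)$.

## 5. From the equality to attainment and stability

Once the supremum in (1.1) has to be attained, weak compactness no longer helps.

**THEOREM 5.1** (analytic Mazur–Orlicz theorem). *Let $S$ be an lsc extended sublinear function on a Banach space $X$. The following statements are equivalent.*

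$(a_3)$ *$S=0$ on $D\setminus\operatorname{int}D$, and $\partial S(0)\cap\mathbb R\psi\ne\emptyset$ for every nonzero $\psi\in X^*$ with $\psi\le0$ on $D$.*

$(b_3)$ *$S$ has property* (A).

*Proof.* $[(b_3)\Rightarrow(a_3)]$ Let $x\in D\setminus\operatorname{int}D$. By (F1), there is $v\notin\mathbb Rx+D$. We use the familiar tangent parabola
$$C:=\{(1+s)x+tv:\ s^2\le t\le1\}.$$
This compact convex set meets $D$ only at $x$. So (A) gives $y^*\le S$ with $\inf_Cy^*=S(x)$, and necessarily $y^*(x)=S(x)$. Hence $s\,y^*(x)+s^2y^*(v)\ge0$ for $|s|\le1$, which forces $S(x)=y^*(x)=0$.

If $\psi\ne0$ and $\psi\le0$ on $D$, then $\ker\psi$ misses $\operatorname{int}D$, so $\inf_{\ker\psi}S=0$. By (A), some element of $\partial S(0)$ is bounded below on $\ker\psi$. It is therefore a multiple of $\psi$.

$[(a_3)\Rightarrow(b_3)]$ If $\operatorname{int}D=\emptyset$, then $S=i_D$ and $y^*=0$ works. If $C$ meets $\operatorname{int}D$, use (F2).

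In the remaining case $\inf_CS=0$, and separation gives $\psi\ne0$ with $\psi\le0$ on $D$ and $\psi\ge0$ on $C$. Some multiple $\lambda\psi$ belongs to $\partial S(0)$. Increasing $\lambda$ preserves this, so we may take $\lambda\ge0$. Then $\inf_C\lambda\psi=0$. $\square$

The next consequence, which is close in spirit to [5], shows that the continuity assumption in the last assertion of [4, Theorem 5.2] is optimal in Banach spaces, up to trivial cases.

**COROLLARY 5.2** (stable Mazur–Orlicz theorem). *On a Banach space of dimension at least two, an lsc extended sublinear function $S$ has property* (St) *if and only if it is finite and continuous or $S=i_{\{0\}}$.*

*Proof.* If $S$ is finite and continuous, apply (F2) to $\eta S-x^*$. If $S=i_{\{0\}}$, take $y^*=x^*$.

Assume (St). Every function $S-x^*$ has property (A), so Theorem 5.1 gives $D\setminus\operatorname{int}D\subset\{0\}$. Suppose that $D$ is neither $\{0\}$ nor $X$. Then $\operatorname{int}D$ is a nonempty proper open subset of the connected set $X\setminus\{0\}$, so it has a boundary point $x\ne0$. We have $x\notin D$. Also $-x\notin D$, since otherwise $-x\in\operatorname{int}D$ and hence $0\in\operatorname{int}D$.

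Apply (St) with $C=\mathbb Rx$, $\eta=0$, and $x^*(x)=1$. As $C\cap D=\{0\}$, we obtain $y^*$ with $y^*\le0$ on $D$ and $y^*=x^*$ on $C$. This is impossible because $x\in\operatorname{cl}D$. Thus $D=\{0\}$ or $D=X$, and (F1) concludes the proof. $\square$

*Remarks.*

(1) On $\mathbb R^2$, let $S_0(s,t):=s^2/t$ for $t>0$, $S_0(0,0):=0$, and $S_0:=+\infty$ elsewhere. This function has (A) but not (St).

(2) Extend $S_0$ by $+\infty$ from $\mathbb R^2\times\{0\}$ to $\mathbb R^3$. The extension fails (A) by Theorem 5.1. It has (E) by Theorem 4.1, although its domain has empty interior and its unit sublevel set is unbounded.

(3) The function equal to $-\sqrt{st}$ on $\mathbb R^2_+$ and to $+\infty$ elsewhere satisfies the first condition in $(a_3)$ but not the second.

## 6. Two limiting examples

In Theorem 4.1, the hypothesis on the bidual cannot be replaced by $\operatorname{int}D=\emptyset$. The following example shows this, and it also explains why Theorem 3.1 asks for compactness only along singular subspaces.

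**EXAMPLE 6.1.** *The James space $J$ contains a closed convex cone $P$ with empty interior such that $P\cap B$ is not weakly compact and $S:=\|\cdot\|+i_P$ has property* (E).

*Proof.* We use the standard description of $J$ ([9]; see [1, section 3.4]). Its bidual is the space of real sequences of finite quadratic variation. These sequences converge, and $J$ consists of those with limit zero. The norm dominates a multiple of the supremum norm. On bounded subsets of $J^{**}$, weak\*-convergence is coordinatewise convergence.

For $\xi\in J^{**}$ put
$$q(\xi):=\Big(\sum_{k\ge1}4^{-k}\xi_k^2\Big)^{1/2},\qquad\theta(\xi):=\inf_{k\ge1}\big(\xi_k-2^{-k}q(\xi)\big).$$
The norm $q$ is strictly convex and weak\*-continuous on bounded sets. The function $\theta$ is concave, positively homogeneous, and norm continuous. Let
$$P:=\{x\in J:\theta(x)\ge0\}.$$
The elements of $P$ are nonnegative null sequences, so $\operatorname{int}P=\emptyset$. The vectors $(1,\dots,1,2^{-m-1},2^{-m-2},\dots)$, with $m$ initial ones, form a bounded sequence in $P$ whose weak\*-limit $(1,1,\dots)$ is not in $J$. Hence $P\cap B$ is not weakly compact.

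The norm-open set $O:=\{\zeta\in J^{**}:\theta(\zeta)>0\}$ lies in the weak\*-closure of $P$. Indeed, given $\zeta\in O$, keep its first $m$ coordinates and replace the $k$th by $2^{-k}(q(\zeta)+1)$ for $k>m$. The resulting vectors $x^m\in J$ are bounded and converge weak\* to $\zeta$. Since $q(x^m)\to q(\zeta)$, they belong to $P$ for large $m$.

We now verify $(a_1)$. Flatness is vacuous, because $S$ vanishes only at $0$. Suppose that a singular subspace $L$, a point $x\in L\cap P$, and a dispersed sequence $(u_n)$ violate the compactness condition. Then $x\ne0$, $u_n\in P$, and $\|u_n\|\le\|x\|$.

The sequence $(u_n)$ has a weak\*-cluster point $\xi\notin J$. It satisfies $\theta(\xi)\ge0$, and therefore $\lim_k\xi_k>0$. Put $\zeta:=x+\xi$. As $x$ and $\xi$ are not proportional,
$$\zeta_k-2^{-k}q(\zeta)\ge2^{-k}\big(q(x)+q(\xi)-q(x+\xi)\big)>0\quad\text{for all }k .$$
The left-hand side tends to $\lim_k\xi_k>0$, so $\zeta\in O$. Fix $\delta>0$ such that $O$ contains the ball of radius $\delta$ about $\zeta$.

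Since $P+L\ne J$, (F3) gives, for each $\varepsilon>0$, a norm-one functional $\psi$ with $\psi\le\varepsilon$ on $P-(L\cap B)$. Thus $\psi\le0$ on $P$, hence on $O$, and so $\zeta(\psi)\le-\delta$. On the other hand, $\|\psi|_L\|\le\varepsilon$ and $\operatorname{dist}(u_n,L)\to0$ give $|\zeta(\psi)|\le2\varepsilon\|x\|$. For small $\varepsilon$ this is a contradiction. Theorem 3.1 now yields (E). $\square$

The results of [4] hold in all locally convex spaces. Corollaries 4.2 and 5.2 do not extend that far, even when the space carries its Mackey topology.

**EXAMPLE 6.2.** *There are a Mackey space and a finite-valued lsc norm on it which has property* (St), *is not continuous, and has a unit ball that is not weakly compact.*

*Proof.* Let $\Gamma$ be uncountable, $X:=\ell_1(\Gamma)$, and let $Z\subset\ell_\infty(\Gamma)$ consist of the countably supported functions. Give $X$ the Mackey topology $\tau(X,Z)$, and put $S:=\|\cdot\|_1$.

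The set $\partial S(0)$ is the unit ball $B_Z$. It is a proper weak\*-dense subset of the unit ball of $\ell_\infty(\Gamma)$, so it is not $\sigma(Z,X)$-compact. Hence $S$ is lsc but not continuous. A sequence of distinct unit coordinate vectors has no $\sigma(X,Z)$-cluster point, so $[S\le1]$ is not weakly compact.

Let $C$ be nonempty, closed, and convex, and let $x^*\in Z$ and $\eta\ge0$. For $A\subset\Gamma$ define
$$h_A(x):=\sup\Big\{y^*(x)-\sup_Cy^*:\ y^*\in B_Z,\ \operatorname{supp}y^*\subset A\Big\}.$$
These functions are nonnegative and $1$-Lipschitz for $\|\cdot\|_1$. They vanish on $C$, and $h_\Gamma$ vanishes only there.

We use a standard closing-off argument. Starting from $A_0:=\operatorname{supp}x^*$, choose countable sets $A_0\subset A_1\subset\cdots$ such that $h_{A_{k+1}}=h_\Gamma$ at the countably many rational vectors finitely supported in $A_k$. For $A:=\bigcup_kA_k$, density gives $h_A=h_\Gamma$ on $\ell_1(A)$. If $\pi$ is the coordinate projection onto $\ell_1(A)$ and $c\in C$, then
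$$h_\Gamma(\pi c)=h_A(\pi c)=h_A(c)=0 .$$
Thus $\pi C\subset C$.

The classical Mazur–Orlicz theorem in $\ell_1(A)$, applied to $\eta S-x^*$ and $\pi C$, gives $y^*\in\ell_\infty(A)\subset Z$ with $y^*\le\eta S$ and
$$\inf_C(y^*-x^*)=\inf_{\pi C}(y^*-x^*)=\inf_{\pi C}(\eta S-x^*)\ge\inf_C(\eta S-x^*).$$
The reverse inequality follows from $y^*\le\eta S$. $\square$
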